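# Optimal Separation for Clustering With Weakly Dependent Features: Gram Matrix Methods Lose Up to a Factor √N

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman, Johnson and Subba Rao cluster $N$ objects through the Gram matrix of $P$ features, assuming that the absolute entries of each within-cluster covariance matrix sum to $O(P)$. We determine how close the cluster means can be under this assumption, when means and variances are bounded. Take two equally likely clusters with means $\pm v$, where the signs of the entries of $v$ are unknown, and let $N,P\to\infty$. In the minimax sense, consistent clustering from the Gram matrix is possible if and only if $\sum_p v_p^2\gg\sqrt P$. From the full data it is possible if and only if $\sum_p\min(\sqrt N v_p^2,|v_p|)\gg\sqrt P$. For dense signals with $N\le P$, the Gram matrix thus needs a squared separation $\sqrt N$ times the optimal one. Our upper bounds use only second moments and allow an unknown number of clusters, given a bound on the model constants and a lower bound on the cluster probabilities. A polynomial-time algorithm attains the optimal two-cluster threshold when the nonzero mean differences have comparable sizes or are all $O(N^{-1/2})$.

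**Keywords:** Clustering; Gram matrix; minimax separation; weak dependence.

## I. INTRODUCTION

When features far outnumber objects, it is natural to replace the data matrix $X\in\mathbb R^{N\times P}$ by its Gram matrix $G=XX^T/P$. The GMAC algorithm of Rahman, Johnson and Subba Rao [1] does so. Its theory rests on a weak dependence condition, also familiar from factor models [2], under which the entries of $G$ fluctuate by $O(P^{-1/2})$. Means at squared distance $\Delta^2$ are therefore visible in $G$ once $\Delta^2\gg\sqrt P$. This threshold does not improve as more objects are collected.

For spherical Gaussian noise and $N\le P$, the threshold is the smaller quantity $\sqrt{P/N}$ [3]. For a bounded number of balanced sub-Gaussian clusters with common covariance $\Sigma$, Giraud and Verzelen [4] obtain the sufficient condition $\Delta^2\gtrsim\|\Sigma\|_{\rm op}+\|\Sigma\|_F/\sqrt N$. Refined guarantees are available for the diagonal-deleted Gram matrix [5], [6]. Results that assume only a bounded covariance also measure separation against $\|\Sigma\|_{\rm op}$ [7], and the phase diagram for rare and weak features [8] concerns Gaussian noise. The condition of [1] permits heavy tails and permits $\|\Sigma\|_{\rm op}\asymp\sqrt P$. To our knowledge, no earlier result improves on $\sqrt P$ over this class.

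In this article, we show that no function of $G$ improves on it, and we identify the threshold for unrestricted procedures. The two differ because an eigenvalue of order $\sqrt P$ is compatible with weak dependence only when its eigenvector is concentrated on few features. The Gram matrix cannot see this concentration. A procedure that bounds the contribution of each feature can exploit it, and succeeds even when $\Delta^2$ is far below $\|\Sigma\|_{\rm op}$. The main difficulty is to impose such a bound without bias, when nothing is assumed about the features beyond their second moments.

Several ingredients have precedents. Rotational invariance was used for lower bounds in [9], and our counterexample uses local factors like those of [10]. The reduction to a supervised problem follows [3]. Grothendieck's inequality was applied to community detection in [11]. The recursion in Definition 4.1 is a vector form of the product $\prod_l(1+itx_l)$ from martingale limit theory [12], and is related to the development of a path [13].

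Section II treats the Gram matrix, Section III gives the optimal separation, and Section IV presents the algorithms. Proofs are in the appendices.

### A. NOTATION

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of the absolute entries, $\circ$ for the entrywise product and $\operatorname{Av}$ for an arithmetic average. The symbol $\lesssim$ hides an absolute constant. A *sign change* of $v$ is a vector $\tilde v$ with $|\tilde v_p|=|v_p|$ for all $p$.

### B. FRAMEWORK

The labels $\delta_1,\dots,\delta_N$ are independent and identically distributed on $\{1,\dots,K_0\}$, and each value has probability at least $\omega$. Given the labels, the rows $x_i$ of $X$ are independent. A row in cluster $a$ has mean $\mu_a$ and covariance $\Sigma_a$, and its squared centered entries have covariance $\Upsilon_a$.

**Assumption 1:** For some $\Lambda\ge1$ and all $a,p$,
$$|\mu_{a,p}|\le\Lambda,\qquad \Sigma_a(p,p)\le\Lambda,\qquad \|\Sigma_a\|_1\le\Lambda P,\qquad \|\Upsilon_a\|_1\le\Lambda P .$$

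This is Assumption 2 of [1] together with the boundedness conditions of its Lemma 1. We call the resulting class $\mathcal M(\Lambda,\omega)$. Our lower bounds satisfy all four conditions, and our upper bounds never use the last. As in the theory of [1], the conditions apply to the matrix that enters $G$. We do not analyze a preliminary rescaling by sample standard deviations.

The loss $\ell$ is the fraction of misassigned objects under the best matching of output groups to clusters. A *symmetric model* has two equally likely clusters with opposite means.

## II. THE LIMIT OF THE GRAM MATRIX

A *Gram procedure* is any possibly randomized function of $G$. Examples are GMAC from its G-step onward and every method based on Euclidean distances.

Consider a symmetric model with means $\pm v$, where $v\in[-1,1]^P$. Given the labels, $\langle x_1,x_i\rangle$ has mean $\pm\|v\|^2$ and variance at most $(2+\Lambda)\Lambda P$ for $i\ne1$. By Chebyshev's inequality, clustering by the sign of this inner product is consistent when $\|v\|^2\gg\sqrt P$. The next result shows that nothing more can be extracted from $G$.

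**Theorem 1:** *Let $0\ne v\in[-1,1]^P$ and $s=\lceil\|v\|^2\rceil$, and let the integer $k\ge1$ satisfy $2ks\le P$. There is a symmetric model in $\mathcal M(6+2ks^2/P,\frac12)$ with means $\pm v$ on which every Gram procedure has*
$$\mathbb E\ell\ \ge\ \frac12-\frac12\Big(\frac1{k+1}+\frac1{\sqrt N}\Big)^{1/2}.$$

If $\|v\|^2=o(\sqrt P)$, we may take $k=\lfloor P/(2s^2)\rfloor\to\infty$. The model then lies in $\mathcal M(7,\frac12)$, and as $N\to\infty$ every Gram procedure does no better than guessing.

## III. THE OPTIMAL SEPARATION

**Definition 3.1:** For $v\in\mathbb R^P$, let
$$D_N(v)=\sum_{p=1}^P\min\big(\sqrt N\,v_p^2,\ |v_p|\big).$$

**Theorem 2:** *Let $N\ge2$ and $v\in[-1,1]^P$, with $D_N(v)\le M\sqrt P$. There is a matrix $\Sigma$ with the following properties. For each sign change $\tilde v$, the mixture $\frac12\mathcal N(\tilde v,\Sigma)+\frac12\mathcal N(-\tilde v,\Sigma)$ belongs to $\mathcal M(2M^2+4M+10,\frac12)$. Every procedure, even one that knows $\Sigma$, has $\mathbb E\ell\ge\frac18e^{-10M-12}$ on one of these mixtures.*

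**Theorem 3:** *For all $\Lambda$, $\omega$ and $\varepsilon>0$, there are a constant $C$ and a procedure, both depending only on these three numbers, with the following property. On every model in $\mathcal M(\Lambda,\omega)$ with $N\ge C$ and*
$$\min_{a\ne b}D_N(\mu_a-\mu_b)\ge C\sqrt P,$$
*the procedure returns exactly $K_0$ groups and has $\ell\le\varepsilon$, with probability at least $1-\varepsilon$.*

Now let $N,P\to\infty$ along a sequence of nonzero vectors $v\in[-1,1]^P$. Consider the symmetric models in $\mathcal M(\Lambda,\frac12)$ whose means are sign changes of $v$. We say that *consistent clustering is possible* if, for every fixed $\Lambda$, some procedure has worst-case $\mathbb E\ell\to0$ over these models.

**Corollary 1:** *Consistent clustering is possible if and only if $D_N(v)/\sqrt P\to\infty$. It is possible with a Gram procedure if and only if $\|v\|^2/\sqrt P\to\infty$.*

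Sufficiency follows from Theorem 3, with $\varepsilon\to0$ slowly, and from the sign rule of Section II. For necessity, pass to a subsequence on which the ratio is bounded, and apply Theorem 2, or Theorem 1 with $k=1$.

For example, suppose that $N\le P$ and all $|v_p|$ are equal. Gram procedures need $|v_p|\gg P^{-1/4}$, whereas the optimal condition is $|v_p|\gg(NP)^{-1/4}$. Since $D_N(v)\le\sqrt N\|v\|^2$, no signal has a larger gap.

## IV. THE CLUSTERING ALGORITHMS

The procedure behind Theorem 3 takes time exponential in $N$. The next result is efficient.

**Theorem 4:** *Let $A=\max_{a,b}\|\mu_a-\mu_b\|_\infty$. The conclusion of Theorem 3 holds for a randomized algorithm with running time polynomial in $N$ and $P$, if the separation condition is replaced by*
$$\min(\sqrt N,1/A)\cdot\min_{a\ne b}\|\mu_a-\mu_b\|^2\ge C\sqrt P .\tag{1}$$
*The algorithm is given neither $K_0$ nor $A$.*

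In a symmetric model, the left side of (1) has the order of $D_N(v)$ if the nonzero $|v_p|$ are comparable, or if all are $O(N^{-1/2})$. In these cases Theorem 4 matches Theorem 2.

### A. CANDIDATES AND SPLITTING

Fix $\varepsilon\le\omega^2/10$. It suffices to bound the loss and the failure probability by $\varepsilon$ times a function of $\omega$. Divide $X$ by a constant so that $\mathbb E(x_{i,p}^2\mid\delta_i)\le\frac14$. This changes the separation conditions only by constants, and gives $A\le1$.

Let $n=\lfloor\varepsilon N\rfloor$ and $d_l=x_{2l-1}-x_{2l}$ for $l\le2n$. We call $d_1,\dots,d_n$ the *training differences* and $d'_j=d_{n+j}$ the *validation differences*. The remaining $N-4n$ rows are the *test objects*.

For large $N$, the labels have two properties with probability at least $1-\varepsilon$:

- Every cluster has at least $\omega N/2$ test objects.
- Every pair of clusters accounts for at least $\omega^2n$ training differences and $\omega^2n$ validation differences.

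We condition on such labels from now on. Write $d_l=\nu_l+y_l$ and $d'_j=\nu'_j+y'_j$, as mean plus centered noise. For a pair $a\ne b$, define $z^{ab}\in\{0,\pm1\}^n$ by giving it the entry $1$ if $d_l$ comes from clusters $(a,b)$, the entry $-1$ if it comes from $(b,a)$, and $0$ otherwise.

For the analysis, put $r_p=2\sum_{a,q}|\Sigma_a(p,q)|$ and $\|h\|_r^2=\sum_pr_ph_p^2$. Since $2|h_ph_q|\le h_p^2+h_q^2$, the noise $y$ of any row or difference satisfies
$$\mathbb Ey_p^2\le1,\qquad\mathbb E\langle y,h\rangle^2\le\|h\|_r^2,\qquad\text{and}\qquad\sum_pr_p\le\tau^2:=2\Lambda P/\omega.\tag{2}$$
For $S\subseteq[n]$, define
$$R_p^S=\prod_{l\in S}(1+d_{l,p}^2/n)^{1/2},\qquad R_p=R_p^{[n]},$$
so that $\mathbb ER_p^2\le(1+1/n)^n<3$. A *candidate* is a matrix $U$ with $P$ rows, computed without the test objects, whose row $p$ has norm at most $2R_p$.

Given a list of candidates, the *splitting rule* starts with all test objects in one group. Put $s_0=20\tau/\varepsilon$. For a candidate $U$ and a test object $i_0$, let $h(i)=\|U^T(x_i-x_{i_0})\|$. A group may be split into $\{h\le\theta\}$ and $\{h>\theta\}$ if

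- both parts have more than $\varepsilon N/\omega$ members, and
- at most $\varepsilon N$ test objects have $|h-\theta|\le2s_0$.

The rule continues until no choice of $U$, $i_0$ and $\theta$ permits a split. The first $4n$ objects then join an arbitrary group. The running time is polynomial in the size of the data and of the list.

**Lemma 1:** *Let $B=250/(\varepsilon\omega)$, and consider a list of at most $3^n$ candidates. Outside an event of probability $\varepsilon+4^{-\varepsilon N}$, the following holds. If for each pair $a\ne b$ some candidate has $\|U^T(\mu_a-\mu_b)\|\ge B\tau$, then the splitting rule returns $K_0$ groups and $\ell\le4\varepsilon+\varepsilon/\omega$.*

### B. REWEIGHTED G-VECTORS

Let $V$ be an $n\times n$ matrix whose rows satisfy $\|V_l\|\le1$, and let $0<t\le n^{-1/2}$.

**Definition 4.1:** Give each feature $p$ the initial state $(c_p,u_p)=(1,0)\in\mathbb R\times\mathbb R^n$. Process the training differences in some order, with the update
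$$(c_p,u_p)\leftarrow\big(c_p-t\,d_{l,p}\langle V_l,u_p\rangle,\ \ u_p+t\,d_{l,p}\,c_pV_l\big).\tag{3}$$
Let $J(V)_{p,l}$ be the average, over all orders, of $t\,d_{l,p}$ times the value of $c_p$ just before $l$ is processed. Put $U(V)=J(V)V$.

If every $c_p$ were $1$, the vector $J(V)^Tx$ would consist of scaled inner products of $x$ with the training differences, like the g-vectors of [1]. The weights $c_p$ limit the influence of each feature. Indeed, the cross terms cancel when (3) is squared, so each step multiplies $c_p^2+\|u_p\|^2$ by at most $1+t^2d_{l,p}^2$. Row $p$ of $U(V)$ is the average final value of $u_p$, and so has norm at most $R_p$. Thus $U(V)$ is a candidate.

Each update is also affine in the new difference. This allows a bound that is uniform in $V$ and uses only (2).

**Lemma 2:** *There are absolute constants $\eta_0,C_0>0$ with the following property. Suppose that $\eta\le\eta_0$, $t\sqrt n\le\eta$ and $tnA\le\eta$. Then for each pair $a\ne b$, with $v=\mu_a-\mu_b$ and $z=z^{ab}$,*
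$$\mathbb E\sup_V\operatorname{Av}_j\|U(V)^Ty'_j\|\le C_0\tau,\tag{4}$$
$$\mathbb E\sup_V\operatorname{Av}_j|\langle y'_j,J(V)z\rangle|\le C_0\tau,\tag{5}$$
$$\mathbb E\sup_V\big|\langle v,J(V)z\rangle-t\|z\|_1\|v\|^2\big|\le C_0(\eta nt\|v\|^2+\tau).\tag{6}$$

### C. THE POLYNOMIAL-TIME ALGORITHM

Set $\eta=\min\{\eta_0,\varepsilon\omega^2/(2C_0)\}$ and $\lambda=\max\{4B,8C_0/(\varepsilon\omega^4)\}\tau$. On the convex set $\mathcal W=\{W\succeq0:W_{ll}\le1\text{ for all }l\}$, define the concave functions
$$\phi_V(W)=\operatorname{Av}_j\min\big\{\lambda^2,\ d_j'^{\,T}J(V)WJ(V)^Td'_j\big\}.$$

**Algorithm 1**

**Input:** $X$, $\Lambda$, $\omega$, $\varepsilon$. **Output:** a partition of the objects.

1. For each $t=\eta2^{-i}/\sqrt n$ with $0\le i\le\lceil\log_2n\rceil$:
   - a. Start from $W=I$.
   - b. Set $V=W^{1/2}$, move $W$ along a supergradient of $\phi_V$, and project onto $\mathcal W$. Repeat, with the step size and number of iterations given in Appendix D.
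   - c. Add $U(V)$ to the list, for the iterate with the largest $\phi_V(VV^T)$.
2. Apply the splitting rule to the list.

## V. CONCLUSION

Under the weak dependence assumption of [1], the separation $\sqrt P$ is optimal for the Gram matrix. Other procedures can reduce it by up to a factor $\sqrt N$, and $D_N$ describes the reduction for every two-cluster signal.

Three limitations remain. Our procedures need $\Lambda$ and $\omega$, so they are not free of hyperparameters. Their constants are large, and we have not tested them on data. Finally, condition (1) is stronger than the condition of Theorem 3 when large and small mean differences are mixed. We do not know whether the latter condition always suffices in polynomial time.

## APPENDIX A: PROOFS OF THE LOWER BOUNDS

In both proofs we may assume that the output is a vector $\hat\zeta\in\{\pm1\}^N$, because merging unmatched groups into matched ones cannot increase the loss.

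**Proof of Theorem 1.** Choose $ks$ disjoint pairs of coordinates. In the plane of pair $q$, choose a unit vector $e_q$ orthogonal to $v$. Divide the pairs into $k$ sets of size $s$, and let $u_j$ be $\|v\|/\sqrt s$ times the sum of the $e_q$ in set $j$. The vectors $u_0=v,u_1,\dots,u_k$ are orthogonal and have equal length. Let
$$x_i=\sum_{j=0}^k\zeta_i^ju_j+\xi_i,$$
where the $\zeta_i^j$ are independent uniform signs, the $\xi_i$ are independent $\mathcal N(0,I_P)$ vectors, and $\zeta^0$ gives the labels.

The noise variances are at most $2$, and $\|\Sigma\|_1\le P+2ks^2$. The squared noise entries are independent with variance at most $6$, because multiplying the entries of $\xi_i$ by independent random signs does not change its law. So Assumption 1 holds as stated.

The orthogonal map that exchanges $u_0$ and $u_j$ and fixes their orthogonal complement preserves both $G$ and the law of $\xi_i$. Hence $(G,\zeta^j)$ has the same law as $(G,\zeta^0)$. Let $Z$ have columns $\zeta^0,\dots,\zeta^k$. Since $\mathbb E\|Z^TZ-NI\|_F^2=k(k+1)N$,
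$$\mathbb E\langle\hat\zeta,\zeta^0\rangle^2=\frac{\mathbb E\|Z^T\hat\zeta\|^2}{k+1}\le\frac{N\big(N+(k+1)\sqrt N\big)}{k+1}.$$
The result follows from $\ell=\frac12-|\langle\hat\zeta,\zeta^0\rangle|/(2N)$. ∎

**Proof of Theorem 2.** Let $B_0=\{p:|v_p|>N^{-1/2}\}$. Then $\sum_{B_0}|v_p|\le M\sqrt P$ and $\sum_{p\notin B_0}v_p^2\le M\sqrt{P/N}$.

Sort the other nonzero entries by decreasing magnitude, and cut them into consecutive blocks $B_1,B_2,\dots$. A block whose first magnitude is $a_b$ receives $s_b=\lceil\sqrt{NP}\,a_b^2\rceil$ entries, except that the last block may be incomplete. The $s_b$ are nonincreasing, so $s_{b+1}a_{b+1}^2\le\sum_{B_b}v_p^2$. Therefore
$$\sum_{b\ge2}s_ba_b^2\le M\sqrt{P/N}.$$
We also have $s_1\le2\sqrt P$, and $s_b\le2\sqrt{NP}a_b^2$ whenever $s_b\ge2$. Together with $a_b^2\le s_b/\sqrt{NP}$, these facts give
$$\sum_{b\ge1}s_b^2\le(5+2M)P,\qquad\sum_{b\ge1}Na_b^4\le1+M.\tag{7}$$

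Put $a_0=\sigma_0=1$, and draw independent uniform signs $\sigma_b$ for $b\ge1$. With labels $\zeta_i=\pm1$ and independent standard normal variables $\xi_{i,b}$, set
$$x_{i,p}=(\zeta_i\sigma_ba_b+\xi_{i,b})\,v_p/a_b\qquad(p\in B_b).$$
Set $x_{i,p}=0$ if $v_p=0$. The covariance $\Sigma$ does not depend on $\sigma$. Its diagonal is at most $1$, and (7) gives $\|\Sigma\|_1\le(M^2+2M+5)P$. Moreover $\Upsilon=2\Sigma\circ\Sigma$. So Assumption 1 holds for this $\Sigma$ and any sign change of $v$.

Reveal all labels except $\zeta_i$, and let $\zeta,\zeta'$ be the two possible label vectors. The blocks are independent under either. Block $0$ contributes at most $2$ to the Kullback–Leibler divergence between the two laws.

Block $b\ge1$ amounts to one vector $w\in\mathbb R^N$. Its density relative to the standard normal law is $f_\zeta(w)=e^{-Na_b^2/2}\cosh(a_b\langle\zeta,w\rangle)$, which is at least $e^{-1/2}$. Under the standard normal law,
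$$\mathbb E(f_\zeta-f_{\zeta'})^2=2\cosh(Na_b^2)-2\cosh((N-2)a_b^2)=4\sinh((N-1)a_b^2)\sinh(a_b^2)\le6Na_b^4.$$
Its $\chi^2$ divergence, and hence its Kullback–Leibler divergence, is thus at most $10Na_b^4$. By (7), the total divergence is at most $10M+12$.

The Bretagnolle–Huber inequality [14] now shows that any estimate of $\zeta_i$ errs with probability at least $\frac14e^{-10M-12}$. Apply this to the estimate $\hat\zeta_i\hat\zeta_j\zeta_j$, for $j\neq i$. The fraction of pairs with $\hat\zeta_i\hat\zeta_j\ne\zeta_i\zeta_j$ is at most $2\ell$. The stated bound therefore holds on average over $\sigma$, and so for some $\sigma$. ∎

## APPENDIX B: PROOFS OF LEMMA 1 AND THEOREM 3

**Proof of Lemma 1.** With probability at least $1-\varepsilon$, we have $\|R\|_r^2\le3\tau^2/\varepsilon$. Condition on such training data and on the list.

Call test object $i$ an *outlier* for $U$ if $\|U^T(x_i-\mu_{\delta_i})\|>s_0$. By (2) and Markov's inequality, this has probability at most $4\|R\|_r^2/s_0^2\le0.03\varepsilon$, independently over $i$. A candidate has $\varepsilon N$ or more outliers with probability at most $(0.03e)^{\varepsilon N}\le12^{-\varepsilon N}$. So, except with probability $4^{-\varepsilon N}$, no candidate does.

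For any $U$ and $i_0$, the values of $h$ on the non-outliers of one cluster lie in an interval of length $2s_0$. There are more than $\varepsilon N$ such objects, so a permitted split cannot separate them.

Call an object *regular* if it is not an outlier for any candidate used so far. The regular objects of each cluster remain in one group. Through the first $K_0$ splits, at most $\varepsilon N/\omega$ objects are irregular, so every group contains a regular object. There can therefore never be $K_0+1$ groups.

Suppose that there are fewer than $K_0$ groups. Then one group contains the regular objects of two clusters $a$ and $b$. Choose a candidate with $\|U^T(\mu_a-\mu_b)\|\ge B\tau$, and let $i_0$ be a non-outlier in cluster $a$. On non-outliers, $h\le2s_0$ in cluster $a$ and $h\ge B\tau-2s_0$ in cluster $b$.

The levels within $2s_0$ of one of the $K_0$ intervals have total length at most $6s_0/\omega<B\tau-4s_0$. Some $\theta\in(2s_0,B\tau-2s_0)$ avoids them. Splitting there leaves at least $\omega N/2-\varepsilon N/\omega>\varepsilon N/\omega$ objects in each part, so this split is permitted.

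The rule thus ends with $K_0$ groups. Only irregular objects and the first $4n$ objects can be misassigned. ∎

**Proof of Theorem 3.** For each $z\in\{0,\pm1\}^n$, form the stopped sums
$$u_p(z)=n^{-1/2}\sum_lz_ld_{l,p}\chi_{l,p}.$$
Here $\chi_{l,p}$ indicates that all partial sums $n^{-1/2}\sum_{j\le i}z_jd_{j,p}$ with $i<l$ lie in $[-1,1]$. Since $|u_p(z)|\le1+\max_l|d_{l,p}|/\sqrt n\le2R_p$, these $3^n$ vectors are candidates. We apply the splitting rule to them.

Fix $v=\mu_a-\mu_b$ and $z=z^{ab}$, and put $T_p=\sum_l|z_l|\chi_{l,p}$. Then
$$\langle v,u(z)\rangle=n^{-1/2}\sum_pv_p^2T_p+n^{-1/2}\sum_lz_l\langle y_l,v\circ\chi_l\rangle .$$
The vector $\chi_l$ depends only on earlier differences. The last term is therefore a martingale sum, with second moment at most $\|v\|_r^2\le\tau^2$.

Let $k_p=\lceil\varepsilon\min(\|z\|_1,\sqrt n/|v_p|)\rceil$. Over the first $k_p-1$ nonzero terms, the partial sums drift by at most $\varepsilon$. By Kolmogorov's inequality, their centered parts leave $[-\frac12,\frac12]$ with probability at most $4\varepsilon$. So $\Pr(T_p<k_p)\le4\varepsilon$.

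By Markov's inequality, $\sum_pv_p^2T_p\ge\frac12\sum_pv_p^2k_p$ with probability at least $1-8\varepsilon$. Since $\|z\|_1\ge\omega^2n$, we obtain
$$\langle v,u(z)\rangle\ge\tfrac12\varepsilon\omega^2D_n(v)-\tau/\sqrt\varepsilon$$
with probability at least $1-9\varepsilon$. As $D_n\ge\sqrt{n/N}\,D_N$, the right side exceeds $B\tau$ when $C$ is large. A union bound over pairs and Lemma 1 complete the proof. ∎

## APPENDIX C: PROOF OF LEMMA 2

Let $\mathcal G_0$ be the class of random vectors $g$ with $\mathbb Eg_p^2\le1$ for all $p$. Let $\mathcal G$ be the subclass that also satisfies $\mathbb E\langle g,h\rangle^2\le\|h\|_r^2$ for all fixed $h$. The entrywise product of independent members of $\mathcal G_0$ and $\mathcal G$ belongs to $\mathcal G$.

We use two standard tools. First, let $y_1,\dots,y_k\in\mathcal G$ be independent and centered, and let $H$ be a fixed bounded set. Symmetrization and contraction [15] give
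$$\mathbb E\sup_{h\in H}\operatorname{Av}_l|\langle y_l,h\rangle|\le\sup_{h\in H}\|h\|_r+\frac2{\sqrt k}\,\mathbb E\sup_{h\in H}|\langle\hat g,h\rangle|.\tag{8}$$
Here $\hat g=k^{-1/2}\sum_l\pm y_l$ with independent uniform signs, and $\hat g\in\mathcal G$.

Second, Grothendieck's inequality (see [11]) states that for a real matrix $Q$ and vectors with $\|V_l\|\le1$,
$$\sum_j\Big\|\sum_lQ_{jl}V_l\Big\|\le2\max_{\sigma_l=\pm1}\sum_j\Big|\sum_lQ_{jl}\sigma_l\Big|.\tag{9}$$
Together, (8) and (9) imply that for any fixed nonnegative vector $e$,
$$\mathbb E\sup_{\|u_p\|\le e_p}\operatorname{Av}_l\Big\|\sum_py_{l,p}u_p\Big\|\lesssim\|e\|_r+\|e\|_1/\sqrt k.\tag{10}$$

**Averaging over orders.** Let $(c_p^S,u_p^S)$ be the state after processing only $S$, averaged over the orders of $S$. Its norm is at most $R_p^S$, and it depends only on the differences in $S$. It equals the full averaged state $(c_p,u_p)$ when the rows of $V$ outside $S$ are set to zero. Hence every bound that is uniform in $V$ also applies to subsets.

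Put $m=nt$ and
$$\mathcal A[F]=t\sum_{k=1}^n\operatorname{Av}_{|S|=n-k}F(S).$$
Inside $\mathcal A$, the symbol $\operatorname{Av}_l$ averages over the $k$ indices outside $S$. The hypotheses give
$$\mathcal A[1]=m,\qquad\mathcal A[A+k^{-1/2}]\le3\eta.\tag{11}$$
Conditioning each step of (3) on the set already processed gives
$$u_p=\mathcal A[\operatorname{Av}_ld_{l,p}c_p^SV_l],\qquad c_p-1=-\mathcal A[\operatorname{Av}_ld_{l,p}\langle V_l,u_p^S\rangle],\tag{12}$$
and similarly $Jz=\mathcal A[\operatorname{Av}_lz_ld_l\circ c^S]$.

Define
$$\alpha=\sup_g\mathbb E\sup_V|\langle g,c\rangle|,$$
where $g\in\mathcal G$ is independent of the training differences. This is finite because $|c_p|\le R_p$. In Steps 1–3 we bound $\alpha$ in terms of itself.

**Step 1: the vector state.** Take such a $g$, and write $d_l=\nu_l+y_l$. For the mean, note that $g\circ\nu_l/A\in\mathcal G$. For the noise, apply (8) conditionally on $g$ and the differences in $S$. This gives
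$$\mathbb E\sup_V\operatorname{Av}_l|\langle d_l,g\circ c^S\rangle|\lesssim\tau+(A+k^{-1/2})\alpha.\tag{13}$$
By (11) and (12),
$$\mathbb E\sup_V\Big\|\sum_pg_pu_p\Big\|\lesssim m\tau+\eta\alpha.\tag{14}$$

**Step 2: fresh noise.** Let $g\in\mathcal G_0$, and let $y'_1,\dots,y'_q\in\mathcal G$ be centered. Suppose that all of these are independent of one another and of the training differences. We claim that
$$\mathbb E\sup_V\operatorname{Av}_j\Big\|\sum_pg_py'_{j,p}u_p\Big\|\lesssim\tau+\frac{m\tau+\eta\alpha}{\sqrt q}.\tag{15}$$

Put $\rho=\tau/m$, and let $\chi_p^S$ indicate that $r_p|g_p|R_p^S\le\rho$. Then
$$\mathbb E\sum_p|g_p|R_p^S(1-\chi_p^S)\le\mathbb E\|g\circ R^S\|_r^2/\rho\le3m\tau.\tag{16}$$
Let $\tilde u_p=\mathcal A[\operatorname{Av}_ld_{l,p}\chi_p^Sc_p^SV_l]$. Along any order, $\chi_p^S$ is nonincreasing. So $\tilde u_p$ is an average of intermediate states of (3), and
$$\|u_p-\tilde u_p\|\le2R_p(1-\chi_p^{[n]}).$$
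By (10) and (16), the contribution of $u-\tilde u$ to (15) is $\lesssim\tau+m\tau/\sqrt q$.

To treat $\tilde u$, fix $S$ and put $h=g\circ\chi^S\circ c^S$ and $\bar d(\sigma)=\operatorname{Av}_l\sigma_ld_l$. Apply (9) with $Q_{jl}=\langle y'_j,h\circ d_l\rangle$, and then apply (8) to the $y'_j$. Up to a constant, the term indexed by $S$ is at most
$$\mathbb E\sup_{V,\sigma}\|h\circ\bar d(\sigma)\|_r+\frac1{\sqrt q}\,\mathbb E\sup_V\operatorname{Av}_l|\langle d_l,\hat g\circ h\rangle|.\tag{17}$$

For the first term, note that $|h_p|\le e_p:=|g_p|\chi_p^SR_p^S$. The vector $e$ is independent of the $d_l$ with $l\notin S$, and $r_pe_p\le\rho$. The means $\nu_l$ contribute at most $A\|e\|_r$. By duality, the noise contributes at most
$$\sup_{\|w\|\le1}\operatorname{Av}_l|\langle y_l,\sqrt r\circ e\circ w\rangle|.$$
By (8), its conditional expectation is at most $\rho+2\|e\|_r/\sqrt k$. The first term of (17) is therefore $\lesssim\rho+(A+k^{-1/2})\tau$.

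For the second term, let $\xi\in\mathcal G_0$ be independent of $g$, $\hat g$ and the differences in $S$. Then $\xi\circ\hat g\circ g\in\mathcal G$. Writing $\chi^S=1-(1-\chi^S)$ and using (16) gives
$$\mathbb E\sup_V|\langle\xi\circ\hat g,h\rangle|\le\alpha+3m\tau .$$
The argument for (13) now bounds the second expectation in (17) by a constant times $\tau+(A+k^{-1/2})(\alpha+3m\tau)$. Applying $\mathcal A$ to (17), and using (11) and $m\rho=\tau$, proves (15).

**Step 3: closing the bound.** Let $g\in\mathcal G$ be independent of the training differences, so that $\mathbb E|\sum_pg_p|\le\tau$. Use the second identity in (12), with $d_l=\nu_l+y_l$. Bound the mean part by (14), applied to $g\circ\nu_l/A$. Bound the noise part by (15) with $q=k$, which is allowed because the $y_l$ with $l\notin S$ are independent of $u^S$. We obtain
$$\alpha\lesssim\tau+\mathcal A\big[\tau+(A+k^{-1/2})(m\tau+\eta\alpha)\big]\lesssim(1+m)\tau+\eta^2\alpha .$$
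For small enough $\eta_0$, this yields $\alpha\lesssim(1+m)\tau$. Since $m\le\sqrt n$ and $mA\le\eta$, we have
$$\alpha/\sqrt n\lesssim\tau,\qquad A\alpha\lesssim\tau .$$
Inequality (4) is now (15) with $g=(1,\dots,1)$ and $q=n$.

**Step 4: the signal.** Let $\bar d=\operatorname{Av}_lz_ld_l$. Then $\bar d/(A+k^{-1/2})$ lies in $\mathcal G_0$ and is independent of the differences in $S$. By (8),
$$\mathbb E\sup_V\operatorname{Av}_j|\langle y'_j,\bar d\circ c^S\rangle|\lesssim(A+k^{-1/2})(\tau+\alpha/\sqrt n).$$
Applying $\mathcal A$ gives (5).

Next, write $\bar d=(\operatorname{Av}_l|z_l|)\,v+\bar y$, where $\sqrt k\,\bar y\in\mathcal G$. The contribution of $\bar y$ to $\langle v,Jz\rangle$ has expected supremum at most $\mathcal A[A\alpha/\sqrt k]\lesssim\tau$. Since $\mathcal A[\operatorname{Av}_l|z_l|]=t\|z\|_1\le m$, the remaining contribution differs from $t\|z\|_1\|v\|^2$ by at most $m\sup_V|\langle v\circ v,c-1\rangle|$. Use (12), and apply (10) with $e_p=v_p^2R_p^S$:
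$$\mathbb E\sup_V|\langle v\circ v,c-1\rangle|\lesssim\mathcal A\big[(A+k^{-1/2})\|v\|^2+A^2\tau\big]\lesssim\eta\|v\|^2+mA^2\tau .$$
Multiplying by $m$ and using $mA\le\eta$ proves (6). ∎

## APPENDIX D: PROOF OF THEOREM 4

If $K_0=1$, Lemma 1 applies directly. Otherwise, one value of $t$ in Algorithm 1 lies between half of $\eta\min\{n^{-1/2},(nA)^{-1}\}$ and that quantity. Fix this $t$.

Apply Markov's inequality to Lemma 2, and use (1) with $C$ large. Except with probability $3\varepsilon/\omega^2$, the following hold for every $V$ and every pair:

- The averages in (4) and (5) are at most $C_0\tau/\varepsilon\le\omega^4\lambda/8$.
- $\langle v,J(V)z^{ab}\rangle\ge\frac12\omega^2nt\|v\|^2-C_0\tau/\varepsilon\ge2\lambda$.

Let $f$ be the fraction of validation differences that join distinct clusters. The vectors $z^{ab}$ with $a<b$ have disjoint supports, so
$$W^*=\sum_{a<b}z^{ab}(z^{ab})^T\in\mathcal W.$$
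A validation difference from the pair $\{a,b\}$ contributes $\lambda^2$ to the average $\phi_V(W^*)$ unless $|\langle y'_j,J(V)z^{ab}\rangle|>\lambda$. There are at most $\omega^{-2}$ pairs, so
$$\phi_V(W^*)\ge\lambda^2(f-\omega^2/8)\quad\text{for all }V.\tag{18}$$

On the other hand, suppose that $\|U(V)^T(\mu_a-\mu_b)\|<\lambda/4$ for some pair. Apply $\min(\lambda^2,x^2)\le\lambda x$ to the differences from this pair and to those within a cluster. This gives
$$\phi_V(VV^T)\le\lambda^2(f-3\omega^2/4)+\lambda\operatorname{Av}_j\|U(V)^Ty'_j\|\le\lambda^2(f-5\omega^2/8).\tag{19}$$

We now use the regret bound for projected gradient ascent [16]. For any sequence of concave functions with supergradients of norm at most $L$, on a convex set of diameter at most $2n$, the average regret after $T$ steps of size $2n/(L\sqrt T)$ is at most $2nL/\sqrt T$.

Here $|J_{p,l}|\le R_p$, so the supergradients have Frobenius norm at most $n\|R\|^2\max_j\|d'_j\|^2$. With probability at least $1-2\varepsilon$, this is at most $L=3n^2P^2/\varepsilon^2$. Take $T=\lceil(16nL/(\lambda\omega)^2)^2\rceil$. By (18), some iterate has
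$$\phi_V(VV^T)\ge\lambda^2(f-\omega^2/4).$$
By (19), the selected candidate then separates every pair by at least $\lambda/4\ge B\tau$. Lemma 1 gives the stated accuracy.

It remains to compute $J(V)$. One order costs $O(n^2P)$ operations and yields entries bounded by $R_p$. By Hoeffding's inequality, polynomially many random orders approximate $J(V)$ to any inverse-polynomial accuracy, at all iterates, with probability at least $1-\varepsilon$. The resulting matrix $U$ is still an average of final states, so it is still a candidate. The projections are semidefinite programs and can be solved to the same accuracy in polynomial time. The gap between $\omega^2/4$ and $5\omega^2/8$ absorbs these errors. ∎
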